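# The Statistical Price of Convexifying Gromov–Wasserstein: An $n^{-1/4}$ Barrier for Featureless Matching in Low Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Chung replaced the Gromov–Wasserstein (GW) loss by the convex penalty $\|D_XT_\pi-T_\pi D_Y\|_{\rm HS}^2$. We study how accurately its minimizers, without features, align two independent $n$-samples from one positive Lipschitz density on a closed $d$-manifold. Suppose that $d\le2$ and distances are geodesic or Euclidean, or that $d=3$ and they are Euclidean. If the distance potential is non-constant, every minimizer has root-mean-square distortion at least of order $n^{-1/4}$. This is polynomially worse than the GW minimizer. If the true isometry is the unique population minimizer, the rate is exactly $n^{-1/4}$ and the optimal penalty has exact order $1/n$. Under the same uniqueness condition, for Euclidean distances and $d\ge4$, these rates become $n^{-1/d}$ and $n^{-4/d}$ up to logarithms. The polynomial loss therefore ends at dimension four.

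## 1 Introduction

Two samples from the same shape can often be aligned from their internal distances alone. The Gromov–Wasserstein (GW) method does so by minimizing a non-convex distortion over couplings [Mémoli, 2011], and its fused version adds a feature cost [Vayer et al., 2020].

Chung [2025] replaced the distortion by the convex penalty
$$\mathcal R(\pi)=\|D_XT_\pi-T_\pi D_Y\|_{\rm HS}^2,$$
where $D_X,D_Y$ are distance-kernel operators and $T_\pi$ is conditional expectation. Chung et al. [2026] developed the method as convex distance operator transport. Both papers bound errors in the *objective* by Wasserstein distances between empirical and population measures. These bounds leave open how close the *plan* is to the true correspondence.

**This paper.** We consider a favorable case: the two spaces are exactly isometric, and the only noise comes from sampling. We set the fusion weight to $\alpha=1$, so that geometry must identify the correspondence. On closed curves and surfaces, and on embedded closed three-manifolds with Euclidean distances, the convex plan cannot converge faster than $n^{-1/4}$ in root mean square. This holds for each positive Lipschitz density with non-constant distance potential. No fixed choice of a strictly monotone $C^2$ kernel profile avoids it while keeping the isometry identifiable.

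**Earlier work.** Chung et al. [2026] show that the GW distortion equals $\mathcal R$ plus a conditional variance, and note that convex plans tend to be diffuse. Our results give the order of this variance at the optimum. For graphs, Aflalo et al. [2015] prove exactness and stability of the same relaxation under spectral conditions. Lyzinski et al. [2016] use optimality conditions to show that it misses a planted permutation. Varma et al. [2025] and Massoulié et al. [2026] study its noise tolerance for Gaussian matrices. Independent samples have no planted permutation, and we know of no earlier rate for the convex plan in this setting. The GW rates of Zhang et al. [2024] and Kato and Wang [2026] concern the non-convex value.

**Contributions.** All results are under Assumption 1, and "low dimension" means the cases listed above.

1. **Lower bound.** In low dimension, if the distance potential is non-constant, every plan within $c/n$ of the optimal penalty has squared distortion at least $cn^{-1/2}$ with high probability (Theorem 2).
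2. **Fast optimal value.** The optimal penalty is $O_P(1/n)$ in low dimension. For Euclidean distances and $d\ge4$ it is at most $n^{-4/d}$ up to logarithms, where the Wasserstein bounds give $n^{-1/d}$ (Theorem 1).
3. **Sharpness.** Uniqueness of the population minimizer implies square-root stability (Theorem 3). The rates above are then exact, up to logarithms when $d\ge4$ (Corollary 1).
4. **Post-processing.** Under uniqueness, for Euclidean distances and $d\ge3$, the conditional mean of the plan is polynomially more accurate than any hard matching (Corollary 1).

**Organization.** Section 2 gives two deterministic inequalities. Section 3 states the rates, and Section 4 compares them with those of GW. The main proofs are in the Appendix.

## 2 Methodology

**Notations.** Let $(S,d_S)$ be a compact metric space. Let $K:S\times S\to[0,1]$ be symmetric and $L_\kappa$-Lipschitz in each variable, and put $K_z=K(\cdot,z)$. For a probability measure $\mu_X$, write $\mu_X(u)=\int u\,d\mu_X$, let $\langle\cdot,\cdot\rangle_X$ and $\|\cdot\|_X$ refer to $L^2(\mu_X)$, and set
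$$(D_Xu)(x)=\int K(x,z)u(z)\,\mu_X(dz).$$
The subscript $Y$ refers to a second measure $\mu_Y$. Symbols without a subscript refer to the population measure $\mu$.

For a coupling $\pi\in\Pi(\mu_X,\mu_Y)$, put $T_\pi u(x)=\mathbb E_\pi[u(Y)\mid X=x]$ and $\Gamma_\pi=D_XT_\pi-T_\pi D_Y$. By Lemma 1 of Chung [2025], this operator has kernel
$$\Gamma_\pi(x,y)=(T_\pi^*K_x)(y)-(T_\pi K_y)(x)\in[-1,1].\tag{1}$$

**Three losses.** The convex penalty, the squared GW distortion and the squared matching error are
$$\mathcal R(\pi)=\|\Gamma_\pi\|_{\rm HS}^2,\qquad
\mathcal G(\pi)=\mathbb E_{\pi\otimes\pi}\big(K(X,X')-K(Y,Y')\big)^2,\qquad
\mathcal E(\pi)=\mathbb E_\pi d_S(X,Y)^2 .$$
Jensen's inequality and the Lipschitz bound give
$$\mathcal R\le\mathcal G\le4L_\kappa^2\,\mathcal E.\tag{2}$$
We write $\mathcal R_{\min}=\inf_\pi\mathcal R(\pi)$.

**What a small penalty implies.** The following functions come from the theory of fractional isomorphism [Grebík and Rocha, 2022, Böker, 2021].

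**Definition 1** (Tree expression)**.** *A tree expression is a finite formula built from the constant $1$ by linear combinations, products and the symbol $D$. Evaluating it with $D_X$, $D_Y$ or $D$ gives functions $u_X$, $u_Y$ or $u$.*

**Lemma 1.** *For each tree expression there is a constant $C$ such that, for all $\mu_X,\mu_Y$ and $\pi$,*
$$\|T_\pi u_Y-u_X\|_{L^1(\mu_X)}+\|T_\pi^*u_X-u_Y\|_{L^1(\mu_Y)}\le C\sqrt{\mathcal R(\pi)},\tag{3}$$
$$\mathbb E_\pi\big(u_X(X)-u_Y(Y)\big)^2\le C\min\{\sqrt{\mathcal R(\pi)},\,\mathcal G(\pi)\}.\tag{4}$$

*Proof.* See Appendix A.1. □

**What optimality implies.** Define the *distance potential* $g_X$ and two derived functions by
$$g_X=D_X1,\qquad w_X=g_X-\mu_X(g_X),\qquad F_X=D_X^2w_X.$$
Define $g_Y,w_Y,F_Y$ and $g,w,F$ in the same way.

**Lemma 2.** *Let $\mu_X,\mu_Y$ be finitely supported, let $\pi$ couple them, and put $\xi=(\mathcal R(\pi)-\mathcal R_{\min})^{1/2}$. For $\phi\in C_c^2(\mathbb R)$ and $a=\phi'(F_X)$,*
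$$\begin{aligned}\big|\mu_X(\phi(F_X))-\mu_Y(\phi(F_Y))\big|\le{}&6\sqrt{\mathcal R(\pi)}\,\big(\|D_Xa\|_X+|\mu_X(a)|\big)\\&+2\|\phi'\|_\infty(\mathcal G(\pi)+\xi)+5\|\phi''\|_\infty\,\mathcal G(\pi).\end{aligned}$$

*Proof.* See Appendix A.2. □

Lemma 2 drives the lower bound. For independent samples, its left side fluctuates at order $n^{-1/2}$. Since $D_X$ smooths, an oscillating $\phi$ can make the first term on the right a small fraction of that fluctuation. A minimizer has $\xi=0$, so its distortion must account for the rest.

## 3 Convergence Rates

**Assumption 1.**

*(A1) $S$ is a smooth, connected, compact Riemannian manifold without boundary, of dimension $d\ge1$, with geodesic distance $d_S$ and diameter one.*

*(A2) $\mu$ has a strictly positive Lipschitz density $p$.*

*(A3) $K=\kappa\circ\varrho$, where $\kappa:[0,1]\to[0,1]$ is $C^2$ and strictly monotone. Either $\varrho=d_S$ (the geodesic case), or $\varrho(x,z)=|x-z|$ for a smooth isometric embedding $S\subset\mathbb R^m$ (the Euclidean case).*

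*(A4) $\mu_X,\mu_Y$ are the empirical measures of independent i.i.d. samples $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$ from $\mu$.*

The choice $\kappa(t)=t$ is allowed. The program sees only the two distance matrices, so (A4) also covers a target sampled from an unknown isometric copy of $(S,\mu)$. Minimizing $\mathcal R$ is then the quadratic program (3) of Chung [2025] with $\alpha=1$.

Put $s=2$ in the Euclidean case with $d\ge3$, and $s=3/2$ otherwise. *Low dimension* means $d<2s$, that is, $d\le2$ or the Euclidean case with $d=3$. Define
$$\varepsilon_n=\begin{cases}n^{-1/2},&d<2s,\\ n^{-1/2}(\log n)^{3/2},&d=2s,\\ (\log n/n)^{s/d},&d>2s.\end{cases}$$
Constants may depend on $(S,\mu,K)$, but not on $n$ or $\pi$.

**Theorem 1** (Optimal value)**.** *Under Assumption 1, $\mathcal R_{\min}=O_P(\varepsilon_n^2)$.*

*Proof.* See Appendix A.3. □

The proof builds a plan whose displacements nearly average out when we condition on either endpoint. The penalty sees only these averages.

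**Theorem 2** (Lower bound)**.** *Suppose that Assumption 1 holds, $d<2s$, and $g=D1$ is not constant. For every $\beta>0$ there is $c>0$ such that, for all large $n$, with probability at least $1-\beta$, every $\pi\in\Pi(\mu_X,\mu_Y)$ satisfies*
$$\mathcal R(\pi)\le\mathcal R_{\min}+\frac cn\quad\Longrightarrow\quad\min\{\mathcal G(\pi),\mathcal E(\pi)\}\ge\frac c{\sqrt n}.$$

*Proof.* See Appendix A.4. □

The theorem applies to every tie-breaking rule and every sufficiently accurate solver. In the excluded case of constant $g$, the independent coupling $\mu\otimes\mu$ already has zero population penalty.

**Definition 2** (Identifiability)**.** *The measure $\mu$ is identifiable if the identity coupling is the only zero of $\mathcal R$ on $\Pi(\mu,\mu)$.*

In particular, an identifiable measure has non-constant $g$. Such measures exist on every manifold considered here.

**Proposition 1.** *Under (A1) and (A3), some nonempty weakly open set of probability measures consists of identifiable measures. In particular, there are identifiable measures with smooth positive densities.*

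*Proof.* See Appendix A.5. □

In the Euclidean case we also consider the barycentric projection, a standard map estimator [Deb et al., 2021]. Its mean error is
$$\mathcal B(\pi)=\frac1n\sum_i\Big|\,n\sum_j\pi_{ij}Y_j-X_i\Big|.$$

**Theorem 3** (Stability)**.** *Suppose that Assumption 1 holds and $\mu$ is identifiable. There are a constant $C$ and random variables $\zeta_n=O_P(n^{-1/2})$ such that, for all $\pi\in\Pi(\mu_X,\mu_Y)$,*
$$\mathcal E(\pi)\le C\min\{\sqrt{\mathcal R(\pi)},\,\mathcal G(\pi)\}+C\zeta_n^2 .$$
*In the Euclidean case, also $\mathcal B(\pi)\le C(\sqrt{\mathcal R(\pi)}+\zeta_n)$.*

*Proof.* See Appendix A.6. □

The square root parallels the bound of $W_2^2$ by the second-order Zolotarev distance [Bołbotowski and Bouchitté, 2025].

## 4 Comparison to the GW Method

Write $U_n\lesssim V_n$ when $U_n/V_n=O_P(1)$, and $\asymp$ when this holds in both directions. Let $r_n$ equal $1/n$, $\log n/n$ or $n^{-2/d}$ for $d=1$, $d=2$ or $d\ge3$. For a density bounded below on a closed connected manifold, $\mathbb E\,W_2^2(\mu_X,\mu)\le Cr_n$ [Ajtai et al., 1984, Borda, 2023].

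**Corollary 1.** *Suppose that Assumption 1 holds and $\mu$ is identifiable. The following hold uniformly over minimizers $\hat\pi$ of $\mathcal R$ and $\pi_{\rm GW}$ of $\mathcal G$.*

*(i) If $d<2s$, then $\mathcal E(\hat\pi)\asymp\mathcal G(\hat\pi)\asymp n^{-1/2}$ and $\mathcal R_{\min}\asymp n^{-1}$.*

*(ii) In the Euclidean case with $d\ge4$, $n^{-2/d}\lesssim\mathcal E(\hat\pi)\lesssim\varepsilon_n$ and $n^{-4/d}\lesssim\mathcal R_{\min}\lesssim\varepsilon_n^2$.*

*(iii) $\mathcal G(\pi_{\rm GW})\lesssim r_n$ and $\mathcal E(\pi_{\rm GW})\lesssim r_n$. The first bound does not need identifiability.*

*(iv) In the Euclidean case, $\mathcal B(\hat\pi)\lesssim\varepsilon_n$, whereas every map from the source sample to the target sample has mean error $\gtrsim n^{-1/d}$.*

*Proof.* The upper bounds in (i), (ii) and (iv) follow from Theorems 1 and 3 and (2). For (iii), apply (2) to a $W_2$-optimal plan and then use Theorem 3.

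For small $c$, the balls of radius $cn^{-1/d}$ around the $Y_j$ cover $\mu$-mass at most $1/2$. With probability tending to one, at least a third of the $X_i$ lie outside them. This gives the lower bound in (iv) and the lower bound on $\mathcal E$ in (ii). Theorem 2 gives the lower bounds on $\mathcal E$ and $\mathcal G$ in (i). Theorem 3 converts the lower bounds on $\mathcal E$ into those on $\mathcal R_{\min}$. □

| Dimension | $\mathcal E(\pi_{\rm GW})$, upper bound | $\mathcal E(\hat\pi)$, exact order | $\mathcal R_{\min}$, exact order |
|---|---|---|---|
| $1$ | $n^{-1}$ | $n^{-1/2}$ | $n^{-1}$ |
| $2$ | $n^{-1}\log n$ | $n^{-1/2}$ | $n^{-1}$ |
| $3$ | $n^{-2/3}$ | $n^{-1/2}$ | $n^{-1}$ |
| $\ge4$ | $n^{-2/d}$ | $n^{-2/d}$, up to logarithms | $n^{-4/d}$, up to logarithms |

Table 1: Squared errors and optimal penalties for identifiable measures in the Euclidean case. The first two rows also hold in the geodesic case.

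Part (i) also shows that the exponent $1/2$ on $\mathcal R$ in the bound for $\mathcal E$ cannot be increased. In dimension three, the soft plan has root-mean-square error $n^{-1/4}$, assignment rounding has mean error at least of order $n^{-1/3}$, and the barycentric projection has mean error $O_P(n^{-1/2})$.

**Scope.** Theorem 2 concerns the mean-square error of the soft plan. It does not assert the same bound after rounding. It also fails for fixed $\alpha<1$ with bi-Lipschitz features, since comparison with a $W_2$-optimal plan then gives $\mathcal E\lesssim r_n$. For geodesic distances in dimension $d\ge3$, we do not claim that our upper bounds are sharp.

## References

Y. Aflalo, A. Bronstein, and R. Kimmel. On convex relaxation of graph isomorphism. *PNAS*, 112(10):2942–2947, 2015.

M. Ajtai, J. Komlós, and G. Tusnády. On optimal matchings. *Combinatorica*, 4, 1984.

B. Alpert. A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM J. Math. Anal.*, 24, 1993.

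J. Böker. Graph similarity and homomorphism densities. arXiv:2104.14213, 2021.

K. Bołbotowski and G. Bouchitté. Sharp inequalities between Zolotarev and Wasserstein distances in $\mathrm P_2(\mathbb R^d)$. arXiv:2511.00232, 2025.

B. Borda. Empirical measures and random walks on compact spaces in the quadratic Wasserstein metric. *Ann. Inst. H. Poincaré Probab. Statist.*, 59, 2023.

J. Chung. Learning geometry preserving optimal transport plan via convex relaxation. Manuscript, 2025.

J. Chung, E. Song, W. H. Kim, and G. Park. Convex distance operator transport: A convex and geometry-preserving formulation. *ICML*, 2026. arXiv:2606.02047.

N. Deb, P. Ghosal, and B. Sen. Rates of estimation of optimal transport maps using plug-in estimators via barycentric projections. *NeurIPS*, 2021.

J. Grebík and I. Rocha. Fractional isomorphism of graphons. *Combinatorica*, 42, 2022.

K. Kato and B. Wang. Minimax rates for estimating optimal transport distances with vanishing separation. arXiv:2611.37713, 2026.

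V. Lyzinski, D. Fishkind, M. Fiori, J. Vogelstein, C. Priebe, and G. Sapiro. Graph matching: Relax at your own risk. *IEEE TPAMI*, 38, 2016.

L. Massoulié, S. M. Varma, L. Vassaux, and I. Waldspurger. Phase transition in convex relaxations for graph alignment. arXiv:2606.15581, 2026.

F. Mémoli. Gromov–Wasserstein distances and the metric approach to object matching. *Found. Comput. Math.*, 11, 2011.

L. Saloff-Coste. Uniformly elliptic operators on Riemannian manifolds. *J. Differential Geom.*, 36, 1992.

S. M. Varma, I. Waldspurger, and L. Massoulié. Graph alignment via Birkhoff relaxation. arXiv:2503.05323, 2025.

T. Vayer, L. Chapel, R. Flamary, R. Tavenard, and N. Courty. Fused Gromov–Wasserstein distance for structured objects. *Algorithms*, 13(9):212, 2020.

Z. Zhang, Z. Goldfeld, Y. Mroueh, and B. Sriperumbudur. Gromov–Wasserstein distances: Entropic regularization, duality and sample complexity. *Ann. Statist.*, 52, 2024.

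## A Appendix

### A.1 Proof for Lemma 1

Write $T=T_\pi$, $\Gamma=\Gamma_\pi$ and $\epsilon=\sqrt{\mathcal R(\pi)}$. Let $\|u_X-u_Y\|_\pi$ be the $L^2(\pi)$ norm of $u_X(X)-u_Y(Y)$. All evaluations of a fixed expression are bounded by one constant.

If (3) holds for $u$, then
$$\|u_X-u_Y\|_\pi^2=\langle u_X,u_X-Tu_Y\rangle_X+\langle u_Y,u_Y-T^*u_X\rangle_Y\le C\epsilon.\tag{5}$$
We prove (3) by induction on the expression. By symmetry, it suffices to treat its first term in each step. Constants and linear combinations are immediate. For an application of $D$, use
$$TD_Yu_Y-D_Xu_X=D_X(Tu_Y-u_X)-\Gamma u_Y.$$
For a product, condition on $X$ in
$$u_Yv_Y-u_Xv_X=u_X(v_Y-v_X)+v_X(u_Y-u_X)+(u_Y-u_X)(v_Y-v_X).$$
The first two terms contribute $O(\epsilon)$ in $L^1$ by (3). The third does so by (5) and Cauchy–Schwarz.

The bound by $\mathcal G$ follows by a second induction. Sums and products are handled by boundedness. For $D$, write $D_Xu_X(x)-D_Yu_Y(y)$ as one integral against $\pi$ to obtain
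$$\|D_Xu_X-D_Yu_Y\|_\pi\le\|u_X\|_\infty\sqrt{\mathcal G(\pi)}+\|u_X-u_Y\|_\pi.\tag{6}$$
□

### A.2 Proof for Lemma 2

Keep the notation above, and write $\mathcal G=\mathcal G(\pi)$. Centering does not increase $L^2(\pi)$ norms, and $|w_X|,|w_Y|\le1$. Thus (6) gives
$$\|g_X-g_Y\|_\pi^2\le\mathcal G,\qquad\|F_X-F_Y\|_\pi^2\le9\mathcal G.\tag{7}$$

**Optimality.** Let $\Gamma_0$ have least norm in the compact convex set $\{\Gamma_{\pi'}:\pi'\in\Pi(\mu_X,\mu_Y)\}$. Then $\langle\Gamma_0,\Gamma_{\pi'}\rangle_{\rm HS}\ge\|\Gamma_0\|_{\rm HS}^2$ for every $\pi'$. Taking $\pi'=\pi$ gives $\|\Gamma-\Gamma_0\|_{\rm HS}\le\xi$. Since $\|\Gamma_{\pi'}\|_{\rm HS}\le1$, it follows that
$$\langle\Gamma,\Gamma_{\pi'}\rangle_{\rm HS}\ge-\xi\quad\text{for every }\pi'.\tag{8}$$

Let $\mu_X(a_0)=0$ and $|a_0|\le1$. The two measures $(1\pm a_0(x)w_Y(y))\mu_X(dx)\mu_Y(dy)$ are couplings. Their kernels (1) are
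$$g_X(x)-g_Y(y)\pm\big[(D_Xa_0)(x)w_Y(y)-a_0(x)(D_Yw_Y)(y)\big].$$
We have $\Gamma1=g_X-Tg_Y$ and $\Gamma^*1=T^*g_X-g_Y$. So the inner product of $\Gamma$ with the kernel $g_X(x)-g_Y(y)$ equals $\|g_X-g_Y\|_\pi^2$. Using both signs in (8) and rescaling, we obtain for every centered $a_0$
$$\big|\langle D_Xa_0,\Gamma w_Y\rangle_X-\langle a_0,\Gamma D_Yw_Y\rangle_X\big|\le(\mathcal G+\xi)\|a_0\|_\infty.\tag{9}$$

**The mean displacement of $F$.** Put $b=F_X-TF_Y$. Substituting $TD_Y=D_XT-\Gamma$ twice gives
$$b=D_Xq+\Gamma D_Yw_Y,\qquad q=D_X(w_X-Tw_Y)+\Gamma w_Y.$$
The function $w_X-Tw_Y$ is the centered version of $\Gamma1$. Hence $\|q\|_X\le2\epsilon$ and $\|b\|_X\le3\epsilon$. By (9),
$$|\langle a_0,b\rangle_X|\le3\epsilon\|D_Xa_0\|_X+(\mathcal G+\xi)\|a_0\|_\infty.$$
Taking $a_0=a-\mu_X(a)$ yields
$$|\langle a,b\rangle_X|\le3\epsilon\|D_Xa\|_X+6\epsilon|\mu_X(a)|+2\|\phi'\|_\infty(\mathcal G+\xi).$$
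Finally, Taylor's formula under $\pi$ and (7) give
$$\big|\mu_X(\phi(F_X))-\mu_Y(\phi(F_Y))-\langle a,b\rangle_X\big|\le\tfrac92\|\phi''\|_\infty\,\mathcal G.$$
□

### A.3 Proof for Theorem 1

We first construct a signed coupling from local moment corrections, using the piecewise polynomial spaces of Alpert [1993]. We then make it nonnegative by composing it with a mixture of heat kernels.

**Cells.** Take a smooth triangulation of $S$, and split each simplex according to its largest barycentric coordinate. Each piece is a smoothly embedded cube, through $t\mapsto(1,t)/(1+\sum_it_i)$ on $[0,1]^d$. Dyadic subdivision of these cubes gives nested partitions, up to null sets. At level $j\ge0$, the cells have diameter at most $C2^{-j}$ and mass comparable to $2^{-jd}$.

Let $P_j$ and $P_j'$ be the $L^2(\mu)$ projections onto functions that are, on each level-$j$ cell, polynomials of degree at most one and two in the cube coordinates. Let $P_{-1}=P_{-1}'$ project onto constants, with $S$ as the only cell. By scaling and equivalence of norms on polynomials, $|P_ju|$ is bounded on each cell by $C$ times the average of $|u|$ there.

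**Heat kernels.** Let $L=p^{-1}\operatorname{div}(p\nabla)$ and $H_j=\exp(4^{-j}L)$ for $j\ge0$. Each $H_j$ is a self-adjoint Markov operator on $L^2(\mu)$. Put $G_j(x,y)=2^{jd}e^{-2^jd_S(x,y)}$. The two-sided Gaussian bounds and parabolic Hölder estimate [Saloff-Coste, 1992] give constants $c,C,\gamma>0$ such that
$$\begin{aligned}&H_j(x,y)\le CG_j(x,y),\\&H_j(x,y)\ge c2^{jd}&&\text{if }d_S(x,y)\le2^{-j},\\&|H_j(x,y)-H_j(x',y)|\le C(2^jd_S(x,x'))^\gamma G_j(x,y)&&\text{if }d_S(x,x')\le2^{-j}.\end{aligned}\tag{10}$$

**Lemma 3.** *Uniformly in $z\in S$ and $j\ge0$,*
$$\|K_z-H_jK_z\|+\|K_z-P_jK_z\|\le C2^{-js}.$$

*Proof.* Put $u=K_z$. In the Euclidean case, $|\nabla^2u(x)|\le C/|x-z|$. For $d\ge3$ this gives $\|Lu\|\le C$, so $\|u-H_ju\|\le C4^{-j}$.

In the remaining cases, $\operatorname{div}(p\nabla u)$ is a signed measure of uniformly bounded total variation:

- For $d=1$, $u$ is piecewise $C^2$ with at most two corners.
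- In the Euclidean case with $d=2$, the Hessian bound is integrable.
- In the geodesic case with $d\ge2$, Laplacian comparison gives $\Delta d_S(\cdot,z)\le C/d_S(\cdot,z)$ as distributions. The left side has total mass zero and the right side is integrable, so the left side has bounded total variation. The chain and product rules then apply.

Consequently $\|u-H_ju\|_{L^1(\mu)}\le C4^{-j}$. The Lipschitz bound and (10) give $\|u-H_ju\|_\infty\le C2^{-j}$. Interpolation yields $\|u-H_ju\|\le C2^{-3j/2}$.

In all cases, the spectral theorem and $te^{-t}\le1-e^{-t}$ give $4^{-j}\|LH_ju\|\le\|u-H_ju\|$. Poincaré's inequality, applied twice on each cell, and elliptic regularity give
$$\|v-P_jv\|\le C4^{-j}\|v\|_{W^{2,2}}\le C4^{-j}(\|Lv\|+\|v\|).$$
Take $v=H_ju$ and use $\|u-P_ju\|\le\|u-v\|+\|v-P_jv\|$. □

**Step 1: local moments.** Fix $\beta>0$, on which constants may now depend. Define
$$h_j(x)=\int P_j'(x,z)\,\mu_X(dz),\qquad\sigma_j=h_j-h_{j-1},\qquad\delta_j=\sqrt{(j+1)2^{jd}/n}.$$
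Thus $h_{-1}=1$, and the measures $h_j\mu$ and $\mu_X$ agree on the range of $P_j'$. In particular, $\sigma_j$ is orthogonal to the range of $P_{j-1}'$.

The range of $P_j'$ has an orthonormal basis of $O(2^{jd})$ functions, each supported on one cell and bounded by $C2^{jd/2}$. Apply Bernstein's inequality to each, with deviation $C\sqrt{(j+1)/n}$, and take a union bound over functions and levels. With probability at least $1-\beta$,
$$\|h_j-1\|_\infty+\|\sigma_j\|_\infty\le C\delta_j\quad\text{for all }j\ge0\text{ with }\delta_j\le1.$$
We work on this event.

Let $\tau>0$ be small and $l$ a large integer, both chosen in Step 3. Until then, constants do not depend on them. For large $n$, let $J$ be the largest index with $\delta_J\le\tau$. Since $\sqrt2\le\delta_{j+1}/\delta_j\le2^d$, we have $\sum_{j\le J}\delta_j\le4\tau$. For small $\tau$, the function $h=h_J$ takes values in $[1/2,2]$.

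**Step 2: a signed coupling.** Define two uniformly bounded operators on $L^2(\mu)$:
$$Au=u-\frac1h\sum_{j=0}^J\sigma_j(u-P_{j-1}u),\qquad\tilde Av=v+\sum_{j=0}^JP_{j-1}\big[\sigma_j(v-P_{j-1}v)\big].\tag{11}$$
Both fix constants, and $hAu=u+\sum_j\sigma_jP_{j-1}u$. A product of two affine functions is quadratic, so $P_{j-1}[\sigma_jP_{j-1}v]=0$. Therefore
$$\langle hAu,v\rangle=\langle u,\tilde Av\rangle.$$

Let $V$ be the range of $P_J$, and let $\hat P$ be the projection onto $V$ in $L^2(h\mu)$. The inner products of $h\mu$ and $\mu_X$ agree on $V$. Set $I=J-l$ and
$$\lambda_j=\frac{\delta_j}{\sum_{i=0}^I\delta_i}\quad(0\le j\le I),\qquad M=\sum_{j=0}^I\lambda_jH_j,\qquad T=\hat PAM:L^2(\mu)\to L^2(\mu_X).$$
Then
$$T^*v=M\tilde Av\quad\text{for }v\in V.\tag{12}$$
In particular, $T1=1$ and $T^*1=1$.

**Step 3: positivity.** Put $G=\sum_{j\le I}\lambda_jG_j$. We first show that $G(x,y)\le CM(x,y)$. Let $k\le I$ be the largest index with $d_S(x,y)\le2^{-k}$. By (10), $M(x,y)\ge c\lambda_k2^{kd}$, while
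$$G(x,y)\le\lambda_k2^{kd}\Big(2+\sum_{i\ge1}2^{2di}e^{-2^{i-1}}\Big).$$
This proves the claim.

Next, the average of $G_i(\cdot,y)$ over the level-$(j-1)$ cell containing $x$ is at most $CG_{\min(i,j)}(x,y)$. For $i\le j$, this follows from the diameter of the cell. For $i>j$, use $e^{-2^it}\le e^{-2^jt}e^{-2^{i-1}t}$ and integrate the last factor.

Write $m_y=M(\cdot,y)$. The preceding estimate gives
$$|P_{j-1}m_y(x)|\le C\big(G(x,y)+\mathbf 1_{\{j\le I\}}G_j(x,y)\big).$$
We have $\sum_{j\le J}\delta_j\le4\tau$, and $\delta_j\le4\tau\lambda_j$ for $j\le I$. Hence (11) yields
$$|Am_y-m_y|\le C\tau\,m_y\quad\text{pointwise}.$$
For $x,x'$ in one level-$J$ cell and $l$ large, (10) also gives
$$|m_y(x')-m_y(x)|\le C2^{-\gamma l}m_y(x).$$
The projection $\hat P$ fixes constants and is uniformly bounded in the supremum norm on each cell. Therefore
$$|\hat PAm_y(x)-m_y(x)|\le C(\tau+2^{-\gamma l})\,m_y(x).$$
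Choose $\tau$ and $l$ so that the factor on the right is below one. The kernel $\hat PAm_y(x)$ of $T$ is then nonnegative. So $T$ is the conditional expectation operator of a coupling of $\mu_X$ and $\mu$.

**Step 4: the penalty.** With $\tau$ and $l$ fixed, $\delta_I$ is bounded below. Thus $\lambda_j\le C\delta_j$, and $2^{Jd}$ is comparable to $n/\log n$. It follows that
$$2^{-Js}+\sum_{j\le J}\delta_j2^{-js}\le\frac C{\sqrt n}\sum_{j\le J}\sqrt{j+1}\;2^{j(d/2-s)}\le C\varepsilon_n.$$
Let $u=K_z$. By Lemma 3 and (11), each of $Mu$, $Au$, $\tilde Au$ and $P_Ju$ is within $C\varepsilon_n$ of $u$ in $L^2(\mu)$. The equality of norms on $V$ and (12) now give
$$\|Tu-P_Ju\|_X+\|T^*P_Ju-u\|\le C\varepsilon_n.$$
Since $T^*$ is a contraction,
$$\|TK_z-K_z\|_X+\|T^*K_z-K_z\|\le C\varepsilon_n+2\|K_z-P_JK_z\|_X.\tag{13}$$

The function $(x,z)\mapsto(K_z-P_JK_z)(x)$ is deterministic and uniformly bounded. Separating the diagonal terms of the double sum, we get
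$$\mathbb E\int\|K_z-P_JK_z\|_X^2\,(\mu+\mu_X)(dz)\le C(4^{-Js}+1/n)\le C\varepsilon_n^2.$$
Add and subtract $K(x,y)$ in (1), and apply (13) and Markov's inequality. With probability at least $1-2\beta$, we obtain $\|D_XT-TD\|_{\rm HS}\le C\varepsilon_n$.

Carry out the construction for both samples, obtaining $T_X$ and $T_Y$. The operator $T_XT_Y^*$ corresponds to a coupling $\pi\in\Pi(\mu_X,\mu_Y)$, and
$$\Gamma_\pi=(D_XT_X-T_XD)T_Y^*-T_X(D_YT_Y-T_YD)^*.$$
Hence $\mathcal R_{\min}\le C\varepsilon_n^2$ with probability at least $1-4\beta$. □

### A.4 Proof for Theorem 2

**Lemma 4.** *If $u$ is a tree expression, or one of $w$, $Dw$, $F$, then $\|u_X-u\|_X=O_P(n^{-1/2})$. The same holds for $Y$.*

*Proof.* For a fixed bounded function $v$, conditioning on the evaluation point gives
$$\mathbb E\|(D_X-D)v\|_X^2\le C\|v\|_\infty^2/n.\tag{14}$$
Since $D_Xu_X-Du=D_X(u_X-u)+(D_X-D)u$, the claimed rate is preserved by $D$. It is also preserved by linear combinations, bounded products and centering. □

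**Lemma 5.** *Suppose that $d<2s$ and $g$ is not constant. For every $\eta>0$ there is $\phi\in C_c^\infty(\mathbb R)$ with*
$$\operatorname{Var}_\mu\phi(F)=1,\qquad\mu(\phi'(F))=0,\qquad\|D[\phi'(F)]\|\le\eta.$$

*Proof.* Let $\omega_1\ge\omega_2\ge\cdots$ be the absolute eigenvalues of $D$. By Lemma 3, $\|D-P_jD\|_{\rm HS}\le C2^{-js}$, and $P_j$ has rank $O(2^{jd})$. Thus
$$N\omega_{2N}^2\le\sum_{k>N}\omega_k^2\le CN^{-2s/d}.$$
Because $d<2s$, we have $N\omega_N\to0$.

The function $F$ is not constant. Otherwise $\|Dw\|^2=\langle w,F\rangle=0$, and then $\|w\|^2=\langle w,D1\rangle=0$.

For each $x$, the function $K_z$ is $C^1$ near $x$ for almost every $z$, since cut loci are null. Dominated convergence shows that $F$ is $C^1$. Near a point where $\nabla F\ne0$, we may use $F$ as a coordinate. The law of $F$ therefore dominates a positive multiple of Lebesgue measure on some interval.

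Split this interval into $2N$ equal parts. At least $N$ parts have probability at most $1/N$ under the law of $F$. On each of $N$ such parts, place a copy $\psi_k$ of one nonzero smooth bump with integral zero, rescaled in width only. For $\phi=\sum_kt_k\psi_k$,
$$\|\phi'(F)\|^2\le CN\sum_kt_k^2,\qquad\operatorname{Var}_\mu\phi(F)\ge\frac cN\sum_kt_k^2.$$
The second bound uses the domination of Lebesgue measure and $\int\phi=0$.

Require $\phi'(F)$ to be orthogonal to $1$ and to the first $N-2$ eigenfunctions of $D$. These $N-1$ linear conditions have a nonzero solution. After normalizing its variance to one, we have $\|D[\phi'(F)]\|\le CN\omega_{N-1}$. This is at most $\eta$ for large $N$. □

**The sampling fluctuation.** Fix $\eta\le1/2$ and take $\phi$ from Lemma 5. Put $a=\phi'(F)$, $v=Dw$ and $v_X=D_Xw_X$. By Lemma 4 and Taylor's formula,
$$\mu_X(\phi(F_X))=\mu_X(\phi(F))+\langle a,(D_X-D)v\rangle_X+\langle D_Xa,v_X-v\rangle_X+O_P(1/n).$$

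The second term is a V-statistic with bounded kernel $a(x)[K(x,z)v(z)-F(x)]$. The $\mu$-integral of this kernel in $z$ vanishes. Its integral in $x$ is the centered version of $v\,Da$. By Hoeffding's decomposition, the term equals $(\mu_X-\mu)(v\,Da)+O_P(1/n)$.

By (14) and the law of large numbers, the third term has absolute value at most $(\eta+o_P(1))\|v_X-v\|_X$. With Lemma 4, the same reasoning gives
$$\|D_X[\phi'(F_X)]\|_X+|\mu_X(\phi'(F_X))|\le\eta+o_P(1).$$

The same expansion holds for $Y$. Define
$$Z_n=\sqrt n\,(\mu_X-\mu_Y)\big(\phi(F)+v\,Da\big),$$
$$\Theta_n=\sqrt n\big(\|v_X-v\|_X+\|v_Y-v\|_Y\big)+6\big(1+\sqrt{n\mathcal R_{\min}}\big).$$
Since $|v|\le1$, $Z_n$ converges in law to a centered normal variable with variance at least $2(1-\eta)^2\ge1/2$. Lemma 4 and Theorem 1 give $\Theta_n=O_P(1)$. Note that $\Theta_n$ does not depend on $\eta$ or $\phi$.

**Conclusion.** By Lemma 2, simultaneously for all plans with $\xi\le n^{-1/2}$,
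$$C_\phi\sqrt n\,(\mathcal G(\pi)+\xi)\ge|Z_n|-\eta\Theta_n-o_P(1),$$
where the last term does not depend on $\pi$.

Given $\beta$, choose $\Lambda$ with $\mathbb P(\Theta_n>\Lambda)<\beta/3$ for large $n$. Choose $t>0$ with $\mathbb P(|N(0,1/2)|\le3t)<\beta/3$. Then set $\eta=\min(1/2,t/\Lambda)$, which fixes $\phi$. For large $n$, the right side is at least $t$ with probability at least $1-\beta$.

On this event, every plan with $\sqrt n\,\xi\le\min\{1,t/(2C_\phi)\}$ has $\mathcal G(\pi)\ge t/(2C_\phi\sqrt n)$. The bound on $\mathcal E$ follows from (2). □

### A.5 Proof for Proposition 1

**Lemma 6.** *Under (A1) and (A3), there are distinct points $z_1,\dots,z_k$, open balls $U_i$ centered at them, and $c,\eta_0>0$ with the following property. If each signed measure $\nu_i$ is within $\eta_0$, in total variation norm, of a probability measure on $U_i$, then*
$$\max_i\Big|\int\big(K(x,z)-K(x',z)\big)\,\nu_i(dz)\Big|\ge c\,d_S(x,x')\quad\text{for all }x,x'.$$

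*Proof.* Let $e$ be a unit tangent vector at $x$, and put $z=\exp_x(te)$. For small $t>0$, $\varrho$ is smooth near $(x,z)$ and $\partial_e\varrho(x,z)<0$. Strict monotonicity lets us choose such a $t$ with $\kappa'(\varrho(x,z))\ne0$. So $\partial_eK$ has one sign and is bounded away from zero near $((x,e),z)$.

Cover the unit tangent bundle by finitely many of these neighborhoods. The tangent vectors of any sufficiently short geodesic lie in one of them. Integrate along the geodesic. For $d_S(x,x')\le r_1$, we obtain an index $i$ such that $K(x,z)-K(x',z)$ has one sign and modulus at least $2c\,d_S(x,x')$ for all $z\in U_i$.

For $d_S(x,x')\ge r_1$, the difference $K(x,x)-K(x',x)$ is bounded away from zero. Adding a fine net to the points $z_i$, shrinking the balls and decreasing $c$ gives the same conclusion for these pairs.

This proves the inequality with constant $2c$ for probability measures on the $U_i$. A perturbation of norm $\eta_0=c/L_\kappa$ costs at most $c\,d_S(x,x')$. □

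Choose $\mu_0=\sum_it_i\delta_{z_i}$, with positive weights summing to one, whose potential $g_0$ takes distinct values at the $z_i$. This is possible because each $g_0(z_i)-g_0(z_j)$, $i\ne j$, is a nonzero linear form in the weights. Choose polynomials $q_i$ with $q_i(g_0(z_j))=\mathbf 1_{\{i=j\}}/t_i$.

As $\mu\to\mu_0$ weakly, $g\to g_0$ uniformly. The measure $q_i(g)\mu$ then has total mass tending to one. Its negative part and its variation outside $U_i$ tend to zero. By Lemma 6, the tree functions $D[q_i(g)]$ separate the points of $S$ for all $\mu$ in a weak neighborhood of $\mu_0$.

If $\pi\in\Pi(\mu,\mu)$ has zero penalty, (4) shows that these functions agree at $X$ and $Y$ almost surely. Hence $X=Y$. Finally, measures with smooth positive densities are weakly dense. □

### A.6 Proof for Theorem 3

**Tree functions are dense.** This step follows the invariant $\sigma$-algebra argument of Grebík and Rocha [2022]. The population tree functions form a unital algebra of bounded functions. By the monotone class theorem, its closure in $L^2(\mu)$ is $L^2(\mathcal C)$, where $\mathcal C$ is the $\sigma$-algebra that it generates.

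This subspace is invariant under the self-adjoint operator $D$, so $D$ commutes with $\mathbb E[\,\cdot\mid\mathcal C]$. That projection equals $T_\pi$ for the coupling in which $X$ and $Y$ are conditionally independent copies given $\mathcal C$. By identifiability it is the identity. The tree functions are therefore dense in $L^2(\mu)$.

**The matching error.** Choose tree functions $u^i$ within $\eta_0$ of $\mathbf 1_{U_i}/\mu(U_i)$ in $L^1(\mu)$. By Lemma 6, the vector of tree functions $\Psi=(Du^1,\dots,Du^k)$ satisfies
$$|\Psi(x)-\Psi(y)|\ge c\,d_S(x,y).\tag{15}$$
Set $\zeta_n=\|\Psi_X-\Psi\|_X+\|\Psi_Y-\Psi\|_Y$. This variable is uniformly bounded, and it is $O_P(n^{-1/2})$ by Lemma 4. From (15),
$$\mathcal E(\pi)\le C\|\Psi_X-\Psi_Y\|_\pi^2+C\zeta_n^2.$$
The first assertion follows from (4).

**The barycentric error.** In the Euclidean case, $D$ maps bounded functions to $C^{1,1}$ functions. For $d\ge2$ this follows from the integrable Hessian bound $C/|x-z|$. For $d=1$, the second derivative of $K_z$ is a bounded function plus a multiple of $\delta_z$.

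Thus $\Psi$ is $C^{1,1}$. By (15), its differential at $x$ has a left inverse $\Lambda_x:\mathbb R^k\to T_xS\subset\mathbb R^m$ of uniformly bounded norm. Taylor expansion along a minimizing geodesic gives
$$\big|y-x-\Lambda_x(\Psi(y)-\Psi(x))\big|\le C\,d_S(x,y)^2.$$
Condition on $X$ and average. By (3) and the first assertion,
$$\mathcal B(\pi)\le C\|T_\pi\Psi_Y-\Psi_X\|_{L^1(\mu_X)}+C\zeta_n+C\mathcal E(\pi)\le C\big(\sqrt{\mathcal R(\pi)}+\zeta_n\big).$$
□
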